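# Pre-validation in High Dimensions: Null Distributions for Ridge and Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-validation compares a predictor built from many internal features with a few external covariates, by entering its leave-one-out fits in a second regression. Shang, Chatterjee, Hastie and Tibshirani (2025) studied the null limit of the resulting $t$-statistic for least squares and ridge, with a fixed number of features and a vanishing external signal. For the Lasso they turned to the bootstrap. We derive an analytical null distribution for the exact leave-one-out Lasso in their model, allowing $\exp(n^{o(1)})$ correlated features and a non-vanishing external signal. Under an observable growth condition, a correction involving only the reported standard error and the number of selected features makes the statistic standard normal. Without it, the type I error can tend to one. We also give a finite-sample bound for ridge in every dimension, and we extend and correct the fixed-dimensional limit.

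## 1 Introduction

A genomic study typically records thousands of expression levels and a handful of clinical covariates on a few hundred patients. A basic question is whether a predictor trained on the expression data adds anything to the clinical covariates. Tibshirani and Efron (2002) introduced *pre-validation* for this purpose. Each patient receives a prediction from a model trained on the other patients, and these predictions enter a regression alongside the clinical covariates.

The $t$-statistic of the pre-validated predictor need not be standard normal under the null. Höfling and Tibshirani (2008) found its limit for a least squares first stage. Shang et al. (2025) allowed dependence between the two feature sets, and a ridge penalty. Both analyses keep the number $p$ of internal features fixed and need the first stage to be linear in the response. In applications, however, $p$ exceeds $n$ and the first stage usually selects variables.

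This paper has four aims.

1. We find the null distribution for a Lasso first stage in high dimensions. This is our main result. Let $\hat\sigma_{PV}$ be the standard error of the pre-validated coefficient, and let $\hat s$ count the nonzero coefficients of the full-data Lasso, including the intercept. Under the conditions of Theorem 3,
$$
\frac{t}{\sqrt{1+\hat\sigma_{PV}^2\,n\hat s/(n-\hat s)}}\ \xrightarrow{d}\ N(0,1).
$$
2. We show that selection changes the size of the distortion. The normal approximation for ridge has variance at most 2. For the Lasso the variance can be of order $\log p$.
3. We treat ridge for every $n$, $p$, design and external signal, with a computable error bound.
4. We extend the fixed-$p$ theorem of Shang et al. to elastic net penalties and non-Gaussian errors, and correct its ridge formula.

Section 2 describes the procedure and earlier work. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

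## 2 Pre-validation

### 2.1 Methodology

Let $y\in\mathbb R^n$ be the response. The external variables form a fixed $n\times q$ matrix $X$ of rank $q$, with rows $x_i^T$, whose column space contains the constant vector $\mathbf 1$. Let $P$ be the projection onto that space, and $M=I-P$. The internal variables form an $n\times p$ matrix $Z$ with columns $Z_j$. We write $\tilde Z=[\mathbf 1\ Z]$, with rows $\tilde z_i^T$.

The first stage minimizes, over $\tilde b=(b_0,b)\in\mathbb R\times\mathbb R^p$,
$$
\tfrac12\|y-\tilde Z\tilde b\|^2+\tfrac12\tilde b^T\Omega\tilde b+\lambda\|b\|_1, \tag{1}
$$
where $\Omega\succeq0$ and $\lambda\ge0$ are deterministic. Ridge has $\lambda=0$, and the Lasso has $\Omega=0$. Let $\tilde b^{(i)}$ be the minimizer when observation $i$ is deleted. The pre-validated predictor is the vector $f$ with $f_i=\tilde z_i^T\tilde b^{(i)}$.

The second stage regresses $y$ on $(f,X)$. With noise variance $\sigma^2$, the standard error and $t$-statistic of the coefficient of $f$ are
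$$
\hat\sigma_{PV}=\frac{\sigma}{\|Mf\|},\qquad t=\frac{y^TMf}{\sigma\|Mf\|}.
$$
We also use $W=t/\hat\sigma_{PV}=y^TMf/\sigma^2$. As in Shang et al., $\sigma$ is treated as known. In Theorems 1 and 3 it may be replaced by any estimate with $\hat\sigma/\sigma\to1$ in probability.

### 2.2 Related Work

For least squares without external variables, Höfling and Tibshirani (2008) obtained the limit $(C-p)/\sqrt C$ with $C\sim\chi^2_p$. Theorem 2 of Shang et al. (2025) is the closest result to ours. It concerns ridge with fixed $p$, Gaussian errors, and external coefficients of order $n^{-1/2}$.

For a linear first stage, $W$ is a linear-quadratic form. Similar forms underlie jackknife tests with many instruments (Dovì et al. 2024; Navjeevan 2023; Lim et al. 2024), where heteroskedastic errors are allowed. Our ridge bound is a short application of Stein's method as used by Chatterjee (2009). These arguments do not cover the Lasso.

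Recent limit theorems for cross-validated risk cover M-estimators with no penalty or a ridge penalty when $p\asymp n$ (Pintelas 2026). They also cover Lasso comparisons with fixed dimension and a fixed number of folds (Xu et al. 2026).

Another line of work approximates leave-one-out predictions from a single fit (Auddy et al. 2024; Bellec 2025, 2026). Bellec (2026) bounds the total squared error by $O(1)$, for strongly convex penalties, bounded loss scores and $p=O(n)$. Through Cauchy–Schwarz, even that accuracy controls $W$ only up to $O(\sqrt n)$, which is the size of its fluctuations. We use the single-fit approximation from this literature, and show that its *Jacobian* is accurate too.

We rely on the second-order Stein identity of Bellec and Zhang (2021), who also bound the variance of $\hat s$. Their normal approximations in Stein's formula (Bellec and Zhang 2023) concern nearly affine vector fields, which the Lasso fit need not be. We obtain normality from the Gaussian change of variables of Ramer (1974) instead. Related identities and limit theorems for projections onto cones appear in McCoy and Tropp (2014) and Goldstein et al. (2017).

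## 3 Analytical Null Distributions

We work with the null model of Shang et al.,
$$
y=X\beta_0+\epsilon,\qquad Z=X\Gamma+E. \tag{2}
$$
Here $\epsilon\sim N(0,\sigma^2I)$ is independent of $E$, whose rows are i.i.d. $N(0,\Psi)$ with $\Psi\succ0$. They take $\Psi=\sigma_z^2I$. Theorems 1 and 2 need less than (2), as their statements indicate.

### 3.1 A Fixed Number of Features in the First Step

**Theorem 1.** *Let $p,q$ be fixed and $y=X\beta_0+\epsilon$. Let the $\epsilon_i$ be i.i.d. from a fixed law with mean zero and variance $\sigma^2>0$, independent of $Z$. Suppose that, in probability,*

1. *$\tilde Z^T\tilde Z/n\to B_0\succ0$, $\ \tilde Z^TX/n\to D$ and $X^TX/n\to\Sigma\succ0$, with deterministic limits;*
2. *$\max_i(\|\tilde z_i\|+\|x_i\|)/\sqrt n\to0$;*
3. *$\sqrt n\beta_0\to\alpha_0$, $\ \Omega/n\to\Omega_0$ and $\lambda/\sqrt n\to\lambda_0<\infty$.*

*Let $(P_0,Q_0)$ be centered normal with covariance $\sigma^2\begin{bmatrix}B_0&D\\D^T&\Sigma\end{bmatrix}$. Put $B=B_0+\Omega_0$,*
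$$
\theta=\arg\min_{v\in\mathbb R^{p+1}}\Big\{\tfrac12v^TBv-v^T(P_0+D\alpha_0)+\lambda_0\sum_{j=1}^p|v_j|\Big\},
$$
*and $S=\{0\}\cup\{j:\theta_j\ne0\}$. Then*
$$
t\xrightarrow{d}L=\frac{\theta^T(P_0-D\Sigma^{-1}Q_0)-\sigma^2\operatorname{tr}\{(B_{SS})^{-1}(B_0)_{SS}\}}{\sigma\sqrt{\theta^T(B_0-D\Sigma^{-1}D^T)\theta}}, \tag{3}
$$
*where $L=-\infty$ if the denominator vanishes.*

The vector $\theta$ is a limit of the type found by Knight and Fu (2000). The hypotheses of Theorems 1 and 2 of Shang et al. imply ours, with $\lambda=0$ and $\Omega_0=\kappa I$. For $\kappa=0$, (3) is their formula.

For $\kappa>0$, their formula has $B$ where (3) has $B_0$, both in the covariance of $P_0$ and in the denominator. The difference matters. Take $X=\mathbf 1$, $\Gamma=0$, $\beta_0=0$ and $\sigma=\sigma_z=1$. Then (3) equals $(C-p-1)/\sqrt C$ with $C\sim\chi_p^2$, for every $\kappa$. Their expression tends to the positive variable $\sqrt{\chi^2_{p+1}}$ as $\kappa\to\infty$.

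### 3.2 Ridge Regression of Any Dimension in the First Step

Let $\lambda=0$, and suppose $H=\tilde Z(\tilde Z^T\tilde Z+\Omega)^{-1}\tilde Z^T$ exists and has $H_{ii}<1$. If $D_H$ is its diagonal part, then $f=Ay$ with $A=(I-D_H)^{-1}(H-D_H)$. Define
$$
K=MAM,\qquad a=MAPy/\sigma,\qquad v=\|a\|^2+\|K\|_F^2,\qquad V_R=v+\operatorname{tr}(K^2).
$$
All four are computable without knowing $\beta_0$, and $V_R\le2v$.

**Theorem 2.** *Let $y=X\beta_0+\epsilon$ with $\epsilon\sim N(0,\sigma^2I)$, and let $Z$ be any matrix independent of $\epsilon$. Conditionally on $(Z,Py)$, if $V_R>0$ then*
$$
d_{TV}\Big(\frac{W-\operatorname{tr}K}{\sqrt{V_R}},\,N(0,1)\Big)\le\frac{6\|K\|}{\sqrt{V_R}},\qquad
\mathbb E\big(\hat\sigma_{PV}^{-1}-\sqrt v\big)^2\le2\|K\|^2 .
$$

Here $\|K\|$ is the operator norm. When $\|K\|/\sqrt{V_R}\to0$ and $\operatorname{tr}K=O(\sqrt v)$, the statistic $t$ is therefore approximately normal, with mean $\operatorname{tr}K/\sqrt v$ and variance $V_R/v\le2$. Under the scaling of Shang et al., letting $p$ grow gives a limit free of all parameters.

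**Corollary 2.1.** *In model (2), let $q$ and $\sigma_z$ be fixed, $\Psi=\sigma_z^2I$, $\max_iP_{ii}\to0$ and $\|X\beta_0\|=O(\sigma)$. Let $\lambda=0$ and $\Omega=n\kappa_nI$ with $\kappa_n\to\kappa<\infty$. Suppose $p\to\infty$ and $p/n\to\gamma<\infty$, with $\gamma<1$ if $\kappa=0$. Then $t\xrightarrow{d}N(0,2)$ for every sequence of matrices $\Gamma$.*

### 3.3 Lasso Regression in the First Step

Now let $\Omega=0$, and let $\hat s$ be one plus the number of features selected by the full-data Lasso. Put
$$
\hat k=\frac{n\hat s}{n-\hat s},\qquad \hat\rho=\hat\sigma_{PV}^2\,\hat k,\qquad \hat V=\hat\sigma_{PV}^{-2}+\hat k .
$$

**Theorem 3.** *In model (2), let all parameters depend on $n$. Suppose there is a sequence $\ell=n^{o(1)}$ such that*

1. *$\log(np)\le\ell$;*
2. *$\max_iP_{ii}\le\ell/n$ and $\|X\beta_0\|_\infty\le\sigma\ell$;*
3. *$\|X\Gamma_j\|^2\le n\ell$, $\ \Psi_{jj}\le\ell$ and $(\Psi^{-1})_{jj}\le\ell$ for every column $j$;*
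4. *$\lambda\ge\sigma\sqrt n/\ell$.*

*If*
$$
\hat V/(q^2+\log p)\to\infty\quad\text{in probability}, \tag{4}
$$
*then*
$$
\frac{t}{\sqrt{1+\hat\rho}}\xrightarrow{d}N(0,1).
$$

The theorem concerns the exact leave-one-out fits. It assumes neither sparsity nor a ridge term, and $\hat s$ may be proportional to $n$. Condition (4) involves only observed quantities. It holds, for instance, when $\hat s\gg q^2+\log p$. Some such condition is necessary, because the limits in Theorem 1 are not normal in general.

**Corollary 3.1.** *Assume conditions 1–4 of Theorem 3.*

*(a) Condition (4) holds if $p\to\infty$, $q$ is bounded, $\lambda=O(\sigma\sqrt n)$, and the eigenvalues of $\Psi$ stay in a compact subset of $(0,\infty)$.*

*(b) If (4) holds and $\|X\beta_0\|=O(\sigma)$, then $1+\hat\rho\ge2-o_P(1)$.*

*(c) Let $X=\mathbf 1$, $\beta_0=0$, $\Gamma=0$, $\Psi=I$ and $p\ge n$. Take $\lambda=a\sigma\sqrt n$, where $p\Pr(|N(0,1)|>a)=n^{1/4}$. Then*
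$$
\frac{t}{\sqrt{\log(p/n^{1/4})}}\xrightarrow{d}N(0,1).
$$

With a weak external signal, the largest variance inflation for ridge is thus the smallest for the Lasso. In case (c), the usual two-sided test rejects a true null with probability tending to one, at every fixed level.

## 4 Discussion

Leaving out observation $i$ makes $f_i$ independent of $\epsilon_i$. It does not make $\epsilon_if_i$ and $\epsilon_jf_j$ uncorrelated, because each observation helps to predict the other. The usual standard error ignores these covariances. For the Lasso, their contribution to the variance of $W$ is $n\hat s/(n-\hat s)$ to first order. This can be much larger than the term the standard error retains, since many selected features may have small coefficients.

Under Gaussian errors, any first stage can be calibrated by simulating rotations of the residuals (Langsrud 2005). That requires repeating the whole procedure many times. Theorem 3 requires one extra fit, and it also explains the size of the distortion.

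Our results have several limits. Theorems 2 and 3 use Gaussian errors, and Theorem 3 also uses Gaussian $E$. The penalty is deterministic, so tuning on the same responses is not covered. Nor is the Lasso with $p\to\infty$ and $\hat V=O(\log p)$. Theorem 3 is asymptotic, and we have not studied its finite-sample accuracy.

## Appendix A. Proof of Theorem 1

By conditioning and passing to subsequences, we may treat $Z$ as deterministic. The minimizer defining $\theta$ is a continuous function of $(B,U,\lambda_0)$, where $U=P_0+D\alpha_0$. The full-data estimate, multiplied by $\sqrt n$, is this function evaluated at
$$
B_n=(\tilde Z^T\tilde Z+\Omega)/n,\qquad U_n=\tilde Z^Ty/\sqrt n,\qquad \lambda/\sqrt n .
$$
By Lindeberg's theorem, $(\tilde Z^T\epsilon,X^T\epsilon)/\sqrt n\xrightarrow{d}(P_0,Q_0)$, and hence $U_n\xrightarrow{d}U$ jointly. Deleting observation $i$ changes $B_n$ by $\tilde z_i\tilde z_i^T/n$ and $U_n$ by $\tilde z_iy_i/\sqrt n$. Both changes are $o_P(1)$ uniformly in $i$, by condition 2 and the Lindeberg condition.

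Since $U$ has a density, almost surely $|(U-B\theta)_j|<\lambda_0$ for all $j\notin S$. The signs of the penalized coordinates are therefore locally constant at $(B,U,\lambda_0)$. With probability tending to one, all $n+1$ fits then have the same support $S_n$, which we take to include the intercept, and the same signs on the penalized coordinates.

Let $F$ be the vector of full-data fitted values. On this event, subtracting the stationarity equations gives
$$
F_i-f_i=h_i(y_i-f_i),\qquad h_i=n^{-1}\tilde z_{i,S_n}^T\{(B_n)_{S_nS_n}\}^{-1}\tilde z_{i,S_n}.
$$
Here $\max_ih_i\to0$, $\sum_ih_i\le p+1$, and $\max_i(|f_i|+|x_i^T\beta_0|)=o_P(1)$. Apply the weighted law of large numbers to $\epsilon_i^2$, for each of the finitely many possible supports. This gives
$$
\epsilon^T(F-f)=\sigma^2\sum_ih_i+o_P(1),\qquad\|F-f\|=o_P(1).
$$
Since $\|P\epsilon\|=O_P(1)$, we obtain
$$
y^TMf=\epsilon^TMF-\sigma^2\sum_ih_i+o_P(1),\qquad \sigma\|Mf\|=\sigma\|MF\|+o_P(1).
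$$
These converge jointly to the numerator and denominator of (3).

The vector $P_0-D\Sigma^{-1}Q_0$ lies almost surely in the range of its covariance $\sigma^2(B_0-D\Sigma^{-1}D^T)$. When the denominator vanishes, the numerator therefore reduces to the strictly negative trace term. The continuous mapping theorem on $[-\infty,\infty]$ completes the proof. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 2.1

**Proof of Theorem 2.** The vector $M\epsilon$ is independent of $(Z,Py)$. Conditionally we may therefore write
$$
W=a^T\xi+\xi^TK_s\xi,\qquad \hat\sigma_{PV}^{-1}=\|a+K\xi\|,
$$
where $\xi\sim N(0,I)$ and $K_s=(K+K^T)/2$. Gaussian integration by parts gives $\mathbb E[(W-\operatorname{tr}K)g(W)]=\mathbb E[Ug'(W)]$, with $U=(a+K_s\xi)^T(a+2K_s\xi)$. We have $\mathbb EU=\|a\|^2+2\|K_s\|_F^2=V_R$ and
$$
\operatorname{Var}U=9\|K_sa\|^2+8\operatorname{tr}K_s^4\le9\|K\|^2V_R .
$$
Stein's lemma (see Chatterjee 2009, Lemma 5.1) bounds the total variation distance by $2\sqrt{\operatorname{Var}U}/V_R$. This proves the first claim.

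The variable $\|a+K\xi\|$ is $\|K\|$-Lipschitz in $\xi$ and has second moment $v$. Its mean squared distance from $\sqrt v$ is at most twice its variance. The Gaussian Poincaré inequality gives the second claim. ∎

The next lemma is also used in Appendix C. Bellec (2025) uses rotational invariance in a similar way to control leverages.

**Lemma 1.** *In model (2) with $q\le n/2$, let $Q=Q(y,Z)$ satisfy $0\preceq Q\preceq I$. Suppose $Q(Oy,OZ)=OQO^T$ for every orthogonal $O$ with $OX=X$. Then for each $i$ and $x\ge1$, with probability at least $1-2e^{-x}$,*
$$
\big|\sqrt{Q_{ii}}-\sqrt{\operatorname{tr}Q/n}\big|\le C\big(\sqrt{P_{ii}}+\sqrt{(q+x)/n}\big).
$$

*Proof.* These matrices $O$ preserve the law of $(y,Z)$. Draw $O$ from the Haar measure of their group, independently of the data. Then $(Q_{ii},\operatorname{tr}Q)$ has the law of $(\|Q^{1/2}Oe_i\|^2,\operatorname{tr}Q)$.

We have $Oe_i=Pe_i+\sqrt{1-P_{ii}}\,\omega$, with $\omega$ uniform on the unit sphere of the range of $M$. Thus $\|Oe_i-\omega\|\le2\sqrt{P_{ii}}$. Given $Q$, the function $\|Q^{1/2}\omega\|$ is 1-Lipschitz. Its mean square $\operatorname{tr}(QM)/(n-q)$ is within $q/(n-q)$ of $\operatorname{tr}Q/n$. Concentration on the sphere finishes the proof. ∎

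**Proof of Corollary 2.1.** Let $d=\operatorname{tr}H/n$. The nonzero eigenvalues of $H$ are $\nu/(\nu+\kappa_n)$, where $\nu$ runs over the nonzero eigenvalues of $\tilde Z\tilde Z^T/n$. This matrix differs from $EE^T/n$ by a matrix of rank at most $2q$. By interlacing, the following hold with probability tending to one, for some $c>0$.

First, $d\le1-c$. If $\kappa=0$, use $d\le(p+1)/n$. If $\kappa>0$, use $\|E\|^2\le Cn$.

Second, $H$ has two groups of eigenvalues, each of diverging size, separated by at least $c$. If $\gamma<1$, use the zero eigenvalues and the bound $E^TE\succeq cnI$. If $\gamma\ge1$, use the non-degeneracy of the Marchenko–Pastur law.

Hence the symmetric matrix $A^\circ=(H-dI)/(1-d)$ satisfies $\|A^\circ\|_F\to\infty$ in probability. Lemma 1 gives $\max_i|H_{ii}-d|=o_P(1)$. Integrating its tail bound gives $\mathbb E\sum_i(H_{ii}-d)^2=O(1)$. Since
$$
A-A^\circ=\{(1-d)^{-1}I-(I-D_H)^{-1}\}(I-H),
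$$
both $\|A\|$ and $\|A-A^\circ\|_F$ are $O_P(1)$.

As $P$ has bounded rank, $\|K-A^\circ\|_F$, $\|a\|$ and $\operatorname{tr}K=-\operatorname{tr}(PA)$ are also $O_P(1)$. Therefore $v/\|A^\circ\|_F^2\to1$ and $V_R/v\to2$ in probability, and Theorem 2 applies. ∎

## Appendix C. Proof of Theorem 3

We first prove a central limit theorem for the Gaussian divergence of a Lipschitz field. We then show that $f$ and its Jacobian are close to those of such a field.

### C.1 Gaussian divergences

For a Lipschitz map $u:\mathbb R^n\to\mathbb R^n$ and $\xi\sim N(0,I)$, let $\nabla u$ be the Jacobian and put
$$
\delta(u)=\xi^Tu-\operatorname{tr}\nabla u,\qquad Y(u)=\|u\|^2+\|\nabla u\|_F^2 .
$$
Stein's identity gives $\mathbb E\delta(u)=0$. The second-order identity (Bellec and Zhang 2021) gives
$$
\mathbb E\delta(u)^2=\mathbb E\big[\|u\|^2+\operatorname{tr}\{(\nabla u)^2\}\big]\le\mathbb EY(u). \tag{5}
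$$

**Lemma 2.** *If $u$ is $\Lambda$-Lipschitz and $|a|\Lambda\le1/2$, then*
$$
\mathbb E\exp\Big(a\delta(u)-\frac{a^2}2\big[\|u\|^2+\operatorname{tr}\{(\nabla u)^2\}\big]+R\Big)=1, \tag{6}
$$
*where $|R|\le|a|^3\Lambda\|\nabla u\|_F^2$. Consequently, for $|a|\Lambda\le1/4$,*
$$
\mathbb Ee^{a\delta(u)}\le\big(\mathbb Ee^{4a^2Y(u)}\big)^{1/2}. \tag{7}
$$

*Proof.* The map $\xi\mapsto\xi-au(\xi)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives Ramer's identity
$$
\mathbb E\big[\det(I-a\nabla u)\exp(a\xi^Tu-a^2\|u\|^2/2)\big]=1.
$$
Expand the log-determinant, using $|\operatorname{tr}\{(\nabla u)^m\}|\le\Lambda^{m-2}\|\nabla u\|_F^2$ for $m\ge2$. This gives (6), and hence $\mathbb Ee^{a\delta(u)-a^2Y(u)}\le1$. Applying this inequality at $2a$ and using Cauchy–Schwarz gives (7). ∎

**Lemma 3.** *Let $u_n$ be $\Lambda_n$-Lipschitz, with $\Lambda_n^2/V_n\to0$. Suppose that $[\|u_n\|^2+\operatorname{tr}\{(\nabla u_n)^2\}]/V_n\to1$ in probability, and that $\limsup_n\mathbb Ee^{mY(u_n)/V_n}<\infty$ for every $m$. Then $\delta(u_n)/\sqrt{V_n}\xrightarrow{d}N(0,1)$.*

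*Proof.* Put $\zeta_n=\delta(u_n)/\sqrt{V_n}$. By (7), $\limsup_n\mathbb Ee^{\theta\zeta_n}<\infty$ for every real $\theta$. Let $D_n$ be the integrand of (6) at $a=\theta/\sqrt{V_n}$. Then
$$
D_n=e^{\theta\zeta_n-\theta^2/2+o_P(1)},\qquad D_n\le e^{\theta\zeta_n+\theta^2Y(u_n)/V_n}.
$$
So $D_n-e^{\theta\zeta_n-\theta^2/2}$ tends to zero in probability and is eventually bounded in $L^2$. Since $\mathbb ED_n=1$, we get $\mathbb Ee^{\theta\zeta_n}\to e^{\theta^2/2}$ for every $\theta$. ∎

### C.2 The Lasso fit and its support size

From now on we assume conditions 1–4 and rescale so that $\sigma=1$. Put $\mu=X\beta_0$ and $\tau=\log(2p)$, and note that $q=\operatorname{tr}P\le\ell$. The letters $C,c$ denote absolute constants that may change, and $n$ is large. A probability is *negligible* if it is $O(e^{-m\ell})$ for every fixed $m$, uniformly in the indices $i,j$. Unions over $i$ and $j$ preserve this property.

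Let $F(y)$, $r(y)=y-F(y)$ and $S(y)\subset\{1,\dots,p\}$ be the full-data fit, residual and support. Let $\Pi_S$ be the projection onto the span of $\mathbf 1$ and $\{Z_j:j\in S\}$, and put $H(y)=\Pi_{S(y)}$. A superscript $[j]$ refers to the Lasso without column $j$. We use two standard facts (Tibshirani and Taylor 2012; Tibshirani 2013).

* The residual is the projection of $y$ onto $\{w:\mathbf 1^Tw=0,\ \|Z^Tw\|_\infty\le\lambda\}$. So $r$ and $F$ are odd and 1-Lipschitz. Also $r^TF=\lambda\|b\|_1$, which gives $\|F\|\le\|y\|$, $\|r\|\le\|y\|$ and $\|b\|_1\le\|y\|^2/(2\lambda)$.
* For almost every $Z$, the solution is unique for all $y$, and the active columns together with $\mathbf 1$ are linearly independent. For almost every $y$, the support and signs are locally constant, $\nabla F=H$ and $\operatorname{tr}H=\hat s$. The same holds after deleting a row or a column.

Uniqueness and the optimality conditions give, for every $y$,
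$$
j\in S(y)\iff|Z_j^Tr^{[j]}(y)|>\lambda. \tag{8}
$$
Let $y^{i,x}$ be $y$ with its $i$th coordinate replaced by $\mu_i+x$. At $x=f_i-\mu_i$, the leave-one-out solution has zero loss on observation $i$. It is therefore the full-data solution there, and $r_i=0$. Hence, almost surely,
$$
r_i(y)=\int_{f_i-\mu_i}^{\epsilon_i}\{1-H_{ii}(y^{i,x})\}\,dx. \tag{9}
$$
Finally, put $s=\mathbb E(\hat s\mid Z)\ge1$ and $d=s/n$.

**Lemma 4.** *For $|a|\le c/\tau$, we have $\log\mathbb E(e^{a(\hat s-s)}\mid Z)\le Ca^2\tau s$.*

*Proof.* Condition on $Z$, and let $\psi(a)=\mathbb Ee^{a(\hat s-s)}\in[1,\infty)$. Put $F^\circ=F-\mathbb EF$ and $g=\epsilon^TF^\circ$. Then $\mathbb Eg=s$ and
$$
\hat s-s=(g-\mathbb Eg)-\delta(F^\circ).
$$
Let $Y'=\hat s+\|F^\circ\|^2+\|H\epsilon\|^2$, so that $\|\nabla g\|^2\le2Y'$ and $Y(F^\circ)\le Y'$. The Maurey–Pisier inequality (Pisier 1986) states that $\mathbb Ee^{a(g-\mathbb Eg)}\le\mathbb Ee^{\pi^2a^2\|\nabla g\|^2/8}$. Together with (7) and Cauchy–Schwarz, it gives
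$$
\psi(a)\le\mathbb Ee^{16a^2Y'}\qquad(|a|\le1/8).
$$

We bound the terms of $Y'$ separately. Let $\Xi=\max_S\{\|\Pi_S\epsilon\|^2-12\tau(|S|+1)\}$, so that $\|H\epsilon\|^2\le12\tau\hat s+\Xi$. Summing chi-square moment generating functions over $S$,
$$
\mathbb Ee^{\Xi/4}\le\sum_{m\ge0}p^m\{\sqrt2/(2p)^3\}^{m+1}\le1.
$$
Next, $\|F^\circ\|$ is 1-Lipschitz, and its second moment is at most $s$ by the Poincaré inequality. Gaussian concentration gives $\mathbb Ee^{h\|F^\circ\|^2}\le e^{Chs}$ for $0\le h\le c$. Finally, Jensen's inequality gives $\mathbb Ee^{h\hat s}\le e^{hs}\psi(|a|)$ for $0\le h\le|a|$.

For $|a|\le c/\tau$, Hölder's inequality with three equal exponents now yields
$$
\psi(a)\le e^{Ca^2\tau s}\,\psi(|a|)^{1/3}.
$$
Solve this for $a>0$, and then substitute the result for $a<0$. ∎

Taking $a=\pm c/(\tau\sqrt s)$ gives
$$
\Pr(|\hat s-s|>C\tau\sqrt s\,x\mid Z)\le Ce^{-x}. \tag{10}
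$$

The next lemma transfers a probability bound to a whole line segment. We write $\phi$ for the standard normal density.

**Lemma 5.** *Let $T\ge\ell$, let $u$ be a unit vector depending only on $Z$, and put $y(x)=y+(x-u^T\epsilon)u$. Suppose $\Pr\{(y,Z)\in\mathcal B\}=O(e^{-T^2})$. Then, except with negligible probability, the set $\{|x|\le T:(y(x),Z)\in\mathcal B\}$ has Lebesgue measure at most $1/n$.*

*Proof.* The expected measure is at most $\Pr(\mathcal B)/\phi(T)=O(e^{-T^2/2})$. Apply Markov's inequality. ∎

**Lemma 6.** *There is $T=\ell^{C_0}$, with $C_0\ge1$ absolute, such that except with negligible probability*
$$
\|\epsilon\|_\infty\le T,\qquad\|f-\mu\|_\infty\le T,\qquad1-d\ge1/(3T^2).
$$
*Moreover, for each $i$,*
$$
\Pr\big(|H_{ii}-d|>\ell^C\sqrt s/n\big)=O(e^{-T^2}). \tag{11}
$$

*Proof.* We discard events of negligible probability without comment. Gaussian tail bounds give $\|\epsilon\|_\infty\le\ell$, $\|y\|\le2\ell\sqrt n$, $\|M\epsilon\|^2\ge n/2$, $\|Z_j\|\le3\sqrt{n\ell}$ and $|Z_j^TM\epsilon|\le\ell\|Z_j\|$.

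*Step 1: the predictions.* Let $(b_0,b)$ be the solution without row $i$. Primes denote objects of that reduced problem, in which $X'$ still has rank $q$. We have $\|F'\|\le\|y\|$, $\|b\|_1\le2\ell^3\sqrt n$ and $M'F'=M'E'b$.

Raskutti, Wainwright and Yu (2010, Theorem 1) prove the following for an $N\times p$ matrix $G$ with i.i.d. $N(0,\Psi)$ rows. With probability at least $1-Ce^{-cN}$,
$$
\frac{\|Gw\|}{\sqrt N}\ge\frac14\|\Psi^{1/2}w\|-9\sqrt{\frac{\max_j\Psi_{jj}\,\log p}{N}}\,\|w\|_1\quad\text{for all }w.
$$
Apply this to $M'E'$, written in an orthonormal basis of the range of $M'$, with $N=n-1-q$. It gives $\|\Psi^{1/2}b\|\le\ell^C$. Row $i$ of $E$ is independent of $b$, so $|(Eb)_i|\le\ell^C$.

The rest of $f_i$ is the $i$th entry of $m=b_0\mathbf 1+X\Gamma b$. We have $m_{-i}=P'F'-P'E'b$ and $\max_j\|P'E'_j\|\le\ell^C$, so $\|m_{-i}\|\le\ell^C\sqrt n$. Since $m=Pm$, we also have $m_i^2\le P_{ii}(m_i^2+\|m_{-i}\|^2)$. Thus $|m_i|\le\ell^C$, and $|f_i-\mu_i|\le\ell^C$.

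*Step 2: the residual.* For the full-data fit, $\|b\|_1=r^TF/\lambda\le2\ell^2\|r\|$. Hence
$$
n/2\le\|M\epsilon\|^2=(M\epsilon)^T(Zb+r)\le\ell^C\sqrt n\,\|r\|.
$$
Fix $C_0$ so that $\|f-\mu\|_\infty\le T$ and $\|r\|\ge\sqrt n/T$.

*Step 3: the leverages.* Use (10), and Lemma 1 with $Q=H$, both at $x=T^2$. Outside an event of probability $O(e^{-T^2})$, they give $|\hat s-s|\le C\tau T^2\sqrt s$ and $|H_{ii}-\hat s/n|\le CT^2\sqrt{\hat s}/n$. This proves (11).

By (9), (11) and Lemma 5 with $u=e_i$,
$$
|r_i|\le2T(1-d+\ell^C/\sqrt n)+1/n\quad\text{for all }i.
$$
By Step 2, some $i$ has $|r_i|\ge1/T$. Since $\ell=n^{o(1)}$, the bound on $1-d$ follows. ∎

The proof did not use the bound on $\Psi^{-1}$. So Lemma 6 also holds, with the same $T$, after any one column is deleted.

### C.3 Features that can enter or leave the support

**Lemma 7.** *There is a set $\mathcal N=\mathcal N(y,Z)\subset\{1,\dots,p\}$, invariant under the rotations of Lemma 1, with two properties.*

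*(i) Except with negligible probability, for all $i$ and all $|x|\le T$,*
$$
S(y)\setminus\mathcal N\subset S(y^{i,x})\subset S(y)\cup\mathcal N .
$$

*(ii) With probability tending to one, $\mathbb E(|\mathcal N|\mid Z)\le\ell^Cs/\sqrt n$.*

*Proof.* Put $u_j=Z_j/\|Z_j\|$, $\lambda_j=\lambda/\|Z_j\|$ and $g_j(y)=u_j^Tr^{[j]}(y)$. The function $g_j$ is 1-Lipschitz, with gradient $(I-H^{[j]})u_j$.

Apply Lemma 1 to $Q=\nabla g_j\nabla g_j^T$, whose trace is at most one. It gives $|\partial_ig_j|\le CT/\sqrt n$ outside an event of probability $O(e^{-T^2})$. By Lemma 5, except with negligible probability,
$$
\max_{i,j}\sup_{|x|\le T}|g_j(y^{i,x})-g_j(y)|\le\eta:=T^3/\sqrt n .
$$
Define $\mathcal N=\{j:\big||g_j(y)|-\lambda_j\big|\le\eta\}$. Property (i) follows from (8).

For (ii), we move $y$ in the direction $u_j$. Along this direction $g_j$ is nondecreasing, with slope $\|(I-H^{[j]})Z_j\|^2/\|Z_j\|^2$. Given $y$ and the other columns, $H^{[j]}$ is fixed and $Z_j$ is Gaussian with covariance $I/(\Psi^{-1})_{jj}$. The numerator of the slope is therefore stochastically at least $\chi^2_{n-\hat s^{[j]}}/\ell$.

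By (10) and chi-square tail bounds, there is $\gamma=\ell^{-C}$ such that the event
$$
\{1-d^{[j]}\ge1/(3T^2)\ \text{ and the slope is below }\gamma\}
$$
has probability $O(e^{-T^2})$. Call the line $y(x)=y+(x-u_j^T\epsilon)u_j$ *good* if the slope is at least $\gamma$ on $[-T,T]$, outside a set of measure $1/n$. By Lemmas 5 and 6, the line is good except with negligible probability.

Condition on $Z$ and on a good line. The position $x=u_j^T\epsilon$ of $y$ on the line is then standard normal. The set
$$
I_j=\{|x|\le T:|g_j(y(x))-\lambda_j|\le\eta\}
$$
is an interval of length at most $2\eta/\gamma+1/n\le\ell^C/\sqrt n$. If it misses $[-T/2,T/2]$, its Gaussian measure is negligible. Otherwise its right endpoint $x_+$ is below $T$, and $g_j>\lambda_j$ to the right of $x_+$. Since $\phi(x)\le(1+|x|)\Pr\{N(0,1)>x\}$, the Gaussian measure of $I_j$ is at most
$$
C|I_j|\phi(x_+)\le\ell^Cn^{-1/2}\Pr(g_j>\lambda_j\mid Z,\text{ line}).
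$$
The threshold $-\lambda_j$ is symmetric. Averaging over lines and using (8),
$$
\Pr(j\in\mathcal N\mid Z)\le\ell^Cn^{-1/2}\Pr(j\in S\mid Z)+\zeta_j(Z),
$$
where $\zeta_j\ge0$ has negligible expectation. Sum over $j$, apply Markov's inequality to $\sum_j\zeta_j$, and use $s\ge1$. ∎

### C.4 Approximating the predictor and its Jacobian

Put $\Lambda=1/(1-d)$, so that $\Lambda\le3T^2$ except with negligible probability. Define
$$
\tilde f=y-\Lambda r=\Lambda(F-dy),\qquad J=\nabla\tilde f=\Lambda(H-dI).
$$
For fixed $Z$, the field $\tilde f$ is $\Lambda$-Lipschitz.

**Lemma 8.** *With probability tending to one over $Z$, there is a Lipschitz field $f^\flat$, whose $i$th coordinate does not depend on $y_i$, such that*
$$
\Pr(f\ne f^\flat\mid Z)\le\ell^C/\sqrt n,\qquad\mathbb E\{Y(f^\flat-\tilde f)\mid Z\}\le\ell^Cs/\sqrt n .
$$

*Proof. Step 1: a good event.* Let $Q=\Pi_{S\cup\mathcal N}-\Pi_{S\setminus\mathcal N}$, a projection of rank at most $|\mathcal N|$. Let $\mathcal G$ be the event on which

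* $\|\epsilon\|_\infty\le T$ and $\|f-\mu\|_\infty\le T$;
* the inclusions of Lemma 7(i) hold;
* $|H_{ii}-d|\le\ell^C\sqrt s/n$ and $Q_{ii}\le1/(4\Lambda)$ for all $i$.

By Lemma 1, $Q_{ii}\le2|\mathcal N|/n+\ell^C/n$ except with negligible probability. In that case the requirement on $Q_{ii}$ holds once $|\mathcal N|\le n/(16\Lambda)$. Lemmas 6 and 7 and Markov's inequality thus show that, with probability tending to one,
$$
\Pr(\mathcal G^c\mid Z)\le\ell^Csn^{-3/2}. \tag{12}
$$
Fix a $Z$ that satisfies (12), Lemma 7(ii) and $\Lambda\le3T^2$.

On $\mathcal G$, for $|x|\le T$, the matrix $H(y^{i,x})-H(y)$ is a difference of two projections onto subspaces of the range of $Q$. Therefore
$$
\|\{H(y^{i,x})-H(y)\}e_i\|\le\sqrt{Q_{ii}},\qquad|H_{ii}(y^{i,x})-d|\le\Delta_i, \tag{13}
$$
where $\Delta_i=Q_{ii}+\ell^C\sqrt s/n\le1/(2\Lambda)$.

*Step 2: construction of $f^\flat$.* Let $G_i$ be the set of $y_{-i}$ for which $|f_i-\mu_i|\le T$ and $x\mapsto r_i(y^{i,x})-x/(2\Lambda)$ is nondecreasing on $[-T,T]$. Take $y_{-i},y'_{-i}\in G_i$, with predictions $f_i,f_i'$. Since $r_i(y_{-i},f_i)=r_i(y'_{-i},f'_i)=0$,
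$$
\frac{|f_i-f_i'|}{2\Lambda}\le|r_i(y_{-i},f_i')|=|r_i(y_{-i},f_i')-r_i(y'_{-i},f_i')|\le\|y_{-i}-y'_{-i}\|.
$$
So $f_i$ is $2\Lambda$-Lipschitz on $G_i$. Extend it to a $2\Lambda$-Lipschitz function $f_i^\flat$ on $\mathbb R^{n-1}$ with values in $[\mu_i-T,\mu_i+T]$.

By (13), almost every $y\in\mathcal G$ has $y_{-i}\in G_i$ for all $i$. Hence $f^\flat=f$ and $\nabla f^\flat=\nabla f$ almost everywhere on $\mathcal G$. With (12), this proves the first claim.

*Step 3: the error on $\mathcal G$.* By (9), $r_i=(y_i-f_i)(1-\bar h_i)$, where $\bar h_i$ is an average of $H_{ii}(y^{i,x})$ over part of $[-T,T]$. Thus
$$
|f_i-\tilde f_i|=\Lambda|y_i-f_i|\,|\bar h_i-d|\le2T\Lambda\Delta_i .
$$
Let $H'=H(y^{i,x})$ at $x=f_i-\mu_i$. This is the projection belonging to the leave-one-out support. Differentiate the leave-one-out stationarity equations on that support and use the Sherman–Morrison formula. Almost everywhere,
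$$
\nabla f_i=e_i-\frac{(I-H')e_i}{1-H'_{ii}},\qquad\text{while}\qquad\nabla\tilde f_i=e_i-\Lambda(I-H)e_i .
$$
By (13), these differ in norm by at most $2\Lambda^2\Delta_i+\Lambda\sqrt{Q_{ii}}$. Since $\sum_iQ_{ii}^2\le\sum_iQ_{ii}\le|\mathcal N|$, we obtain
$$
Y(f^\flat-\tilde f)\le\ell^C(|\mathcal N|+s/n)\quad\text{on }\mathcal G .
$$
By Lemma 7(ii), the right side has expectation at most $\ell^Cs/\sqrt n$.

*Step 4: the error off $\mathcal G$.* Both fields have Lipschitz coordinates with constant at most $2\Lambda$. Also $\|f^\flat-\mu\|_\infty\le T$ and $\|\tilde f\|\le\Lambda\|y\|$. So $Y(f^\flat-\tilde f)\le\ell^C(n+\|\epsilon\|^2)$ almost everywhere. Finally,
$$
\mathbb E\{(n+\|\epsilon\|^2)1_{\mathcal G^c}\mid Z\}\le5n\Pr(\mathcal G^c\mid Z)+Ce^{-cn},
$$
and (12) completes the proof. ∎

### C.5 Completion of the proof

Let
$$
u=M\tilde f,\qquad k=\Lambda s,\qquad V=\mathbb E(\|u\|^2\mid Z)+k .
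$$

*Step 1: the scale.* Lemma 8 gives $\|Mf-u\|=o_P(\sqrt s)$. By (10) and Lemma 6, $n-\hat s\ge(n-s)/2$ with probability tending to one. On that event,
$$
\hat k\le2\Lambda\hat s,\qquad|\hat k-k|\le2\Lambda^2|\hat s-s|. \tag{14}
$$
Markov's inequality now gives $\hat V=O_P(V)$. So (4) implies
$$
V/(q^2+\log p)\to\infty\quad\text{in probability}. \tag{15}
$$
The rest of the proof uses (4) only through (15).

It suffices to fix a sequence of designs along which Lemma 8, the bound $\Lambda\le3T^2$ and the divergence in (15) all hold, and to argue conditionally on them. If $d\le1/2$, then $\Lambda\le2$. If $d>1/2$, then $V\ge n/2$, while $\Lambda$, $q$ and $\tau$ are $n^{o(1)}$. In both cases,
$$
\Lambda^4(q^2+\tau)/V\to0. \tag{16}
$$

*Step 2: normality of $\delta(u)$.* Because $H$ is a projection of rank $\hat s$,
$$
\operatorname{tr}(J^2)=\|J\|_F^2=k+\Lambda^2(1-2d)(\hat s-s). \tag{17}
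$$
Also $\|\nabla u\|_F^2\le\|J\|_F^2$ and $\operatorname{tr}\{(\nabla u)^2\}=\operatorname{tr}(J^2)+O(q\Lambda^2)$.

For any fixed real $m$, apply Lemma 4 with $a=m\Lambda^2/V$. Since $s\le V$, (16) gives
$$
\log\mathbb Ee^{m\Lambda^2(\hat s-s)/V}\le Cm^2\Lambda^4\tau/V\to0.
$$
So $\Lambda^2|\hat s-s|/V$ tends to zero in probability, and each of its exponential moments is eventually bounded.

The norm $\|u\|$ is $\Lambda$-Lipschitz, $\mathbb E\|u\|^2\le V$ and $\Lambda^2=o(V)$. Gaussian concentration gives $\|u\|^2-\mathbb E\|u\|^2=o_P(V)$, and $\limsup_n\mathbb Ee^{m\|u\|^2/V}<\infty$ for every $m$.

All hypotheses of Lemma 3 hold. Using (14) as well, we conclude that
$$
\delta(u)/\sqrt V\xrightarrow{d}N(0,1),\qquad\hat k-k=o_P(V),\qquad\hat V/V\to1\text{ in probability}. \tag{18}
$$

*Step 3: comparison with $W$.* Put $w=f^\flat-\tilde f$. With probability tending to one, $W=\epsilon^TMf^\flat$. The matrix $\nabla f^\flat$ has zero diagonal, so $\operatorname{tr}(M\nabla f^\flat)=-\operatorname{tr}(P\nabla f^\flat)$. Hence
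$$
\epsilon^TMf^\flat=\delta(u)+\delta(Mw)-\operatorname{tr}(PJ)-\operatorname{tr}(P\nabla w).
$$
Each of the last three terms is $o_P(\sqrt V)$:

* $\mathbb E\delta(Mw)^2\le\mathbb EY(w)=o(s)$, by (5) and Lemma 8;
* $|\operatorname{tr}(PJ)|\le q\Lambda=o(\sqrt V)$, by (16);
* $\mathbb E\{\operatorname{tr}(P\nabla w)\}^2\le q\,\mathbb EY(w)=o(s)$, by Lemma 8.

By (18), $t/\sqrt{1+\hat\rho}=W/\sqrt{\hat V}\xrightarrow{d}N(0,1)$. ∎

## Appendix D. Proof of Corollary 3.1

We keep the notation of Appendix C. Constants may now depend on the bounds in the statement.

**(a)** Choose a constant $\lambda_0\ge\lambda/\sqrt n$. Let $\mathcal C=[-\lambda_0,\lambda_0]^p$, and let $\mathcal L$ be the range of $(PZ)^T$, which has dimension at most $q$. Put $G=E^TM\epsilon/\sqrt n$. The optimality conditions say that
$$
Z^Tr/\sqrt n=G-E^TMF/\sqrt n+(PZ)^Tr/\sqrt n\in\mathcal C .
$$
So $\operatorname{dist}(G,\mathcal C+\mathcal L)\le\|E\|\,\|MF\|/\sqrt n$.

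Given $(\epsilon,PZ)$, the vector $G$ is $N(0,\Psi\|M\epsilon\|^2/n)$, and we may assume $1/2\le\|M\epsilon\|^2/n\le2$. For each fixed $m\in\mathcal L$, the 1-Lipschitz function $\operatorname{dist}(G-m,\mathcal C)$ has mean at least
$$
p^{-1/2}\sum_j\mathbb E(|G_j-m_j|-\lambda_0)_+\ge c\sqrt p .
$$
It therefore exceeds $c\sqrt p/2$ with probability tending to one.

The minimizing $m$ has norm at most $2\|G\|+\lambda_0\sqrt p$, which is at most $C\sqrt p$ with probability tending to one. The ball of that radius in $\mathcal L$ has a $(c\sqrt p/4)$-net of bounded size. Thus $\operatorname{dist}(G,\mathcal C+\mathcal L)\ge c\sqrt p/4$ with probability tending to one. Since also $\|E\|\le C(\sqrt n+\sqrt p)$, we get $\|MF\|^2\ge c\min(n,p)$.

On the other hand, $MF=(1-d)u+dM\epsilon$ and $d^2n\le s$, so $\|MF\|^2=O_P(V)$. As $\min(n,p)/\log p\to\infty$, (15) holds. Then (18) gives (4).

**(b)** The field $\tilde f$ is odd in $y$ and $\Lambda$-Lipschitz, so $\|\mathbb E(\tilde f\mid Z)\|\le\Lambda\|\mu\|$. The Poincaré inequality and (17) give $\mathbb E(\|u\|^2\mid Z)\le\Lambda^2\|\mu\|^2+k$. By (16), $V\le2k+o_P(V)$. By (18),
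$$
\hat\rho/(1+\hat\rho)=\hat k/\hat V\ge1/2-o_P(1),
$$
which is the claim.

**(c)** Put $m=n^{1/4}$ and $\zeta=n^{-1/5}$. We have $a^2\sim2\log(p/m)$, so $a\to\infty$ and $a=n^{o(1)}$. The variables $G_j=Z_j^TMy/\|My\|$ are i.i.d. standard normal. Mills' ratio and Chebyshev's inequality give
$$
\sum_j(|G_j|-a\pm\zeta)_+^h=\{1+o_P(1)\}\,h!\,m/a^h,\qquad h=0,1,2, \tag{19}
$$
where for $h=0$ the sum counts the positive terms.

Let $U=Z^TMy/\sqrt n$ and $B=Z^TMZ/n$. With probability tending to one, all entries of $U-G$ and $B-I$ are at most $n^{-1/2+o(1)}$ in absolute value. The scaled Lasso solution $\theta=\sqrt n\,b$ is the unique fixed point of
$$
\theta\mapsto\operatorname{soft}_a\{U+(I-B)\theta\},
$$
where $\operatorname{soft}_a$ is coordinatewise soft thresholding at $a$.

On the ball $\|\theta\|_1\le m$, the argument of $\operatorname{soft}_a$ is within $\zeta$ of $G$ in every coordinate. By (19) with $h=1$, the map sends this ball into itself. By Brouwer's theorem the fixed point lies in the ball, and therefore
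$$
(|G_j|-a-\zeta)_+\le|\theta_j|\le(|G_j|-a+\zeta)_+ .
$$
Now (19) gives $\hat s=\{1+o_P(1)\}m$ and
$$
\|MF\|^2=\theta^TB\theta=\|\theta\|^2+O_P(n^{o(1)})=\{2+o_P(1)\}m/a^2 .
$$
In particular (4) holds, and (10) gives $s/m\to1$ in probability. Then $\|\tilde f-F\|=\Lambda d\|r\|=o_P(1)$, and Lemma 8 gives $\|f-\tilde f\|=o_P(1)$. Hence
$$
\hat\rho=\hat k/\|Mf\|^2=\{1+o_P(1)\}\,a^2/2=\{1+o_P(1)\}\log(p/m).
$$
Theorem 3 completes the proof. ∎
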